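# Average-Case Coverability Does Not Compose

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortila, Foster, and Krishnamurthy (2024) showed that sample-efficient exploration needs only $L_1$-Coverability, an average-case weakening of $L_\infty$-Coverability. We show that this weakening breaks down when one agent controls two independent MDPs at once, and that no finite moment condition repairs it.

1. *Exponential blow-up.* For every finite $q$, there are two MDPs in which uniformly random actions give $L_q$-coverage $\mathrm{poly}(H)$ at every layer, yet whose product has $L_1$-Coverability $2^{\Omega(H)}$. The blow-up also occurs for two copies of one MDP with two actions and $L_q$-Coverability at most $3$.
2. *A barrier for all algorithms.* Learning a reward from a class of log-cardinality $O(H)$ takes polynomially many episodes in either component. In the product it takes exponentially many, even with known dynamics.
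3. *A sharp composition law.* If one component has $L_\infty$-Coverability $C$ and the other has $L_q$-Coverability $C'$, the product has $L_q$-Coverability at most $C^{1+1/q}C'$. The exponent $1+1/q$ is optimal for every integer $q\ge1$.

## 1 Introduction

Coverability measures how well one distribution can dominate the occupancy measures of all policies in an MDP. Xie et al. (2023) defined it through the worst-case density ratio. Liu et al. (2023) studied moments of the ratio. Amortila et al. (2024) built an exploration objective, $L_1$-Coverage, on its mean, and proved polynomial sample complexity for their algorithm CODEX under both $L_\infty$-Coverability and $L_1$-Coverability (their Theorems 5.1 and 5.2). These results suggest that the average-case parameter can replace the worst-case one at polynomial cost.

We test this on the simplest way of building a large environment from smaller ones. In the *product* of two MDPs, the components evolve independently, and a single agent observes both states and chooses both actions. Examples include a robot with two arms and a central controller for two vehicles. $L_\infty$-Coverability at most multiplies under products, so the worst-case guarantee for CODEX depends only on the coverability of the parts. Can the average-case guarantee be extended in the same way?

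It is natural to expect so, since moments of density ratios multiply for product distributions. However, the agent can let its actions in each component depend on the noise in the other. We show that this feedback can build up a large amount of correlation while each component, viewed alone, stays close to uniform under every policy.

**Contributions.** Our main result is an explicit pair of MDPs with polynomial $L_q$-Coverability whose product has exponentially many disjoint regions, each reachable with probability one. The $L_1$-Coverage objective on this product is essentially vacuous, and no other objective or algorithm can help. For fixed $q$ and $C\ge\mathrm{poly}(H)$, the worst coverability of a product of two $C$-coverable MDPs is $C^{\Theta(H)}$.

We then give two conditions under which composition succeeds: information flows in only one direction, or one component is $L_\infty$-coverable. A second construction determines the exact exponent in the latter case.

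To our knowledge, these are the first lower bounds for coverability under products. The closest earlier ideas come from two-party random selection (Goldreich et al., 1998), which we discuss in Appendix A.

**Paper organization.** Section 2 gives definitions. Section 3 presents the main construction and its consequences, and Section 4 presents the composition laws. All proofs are in Appendices B–D.

## 2 Coverability and Product MDPs

We consider finite reward-free MDPs $M$ with horizon $H$ and action set $\mathcal A$. The state set may depend on the layer. Suprema over $\pi$ range over all randomized non-stationary Markov policies. We write $d_h^\pi$ for the law of $(x_h,a_h)$ under $\pi$, and $d_h^p=\mathbb E_{\pi\sim p}[d_h^\pi]$ for a distribution $p$ over policies.

**Coverage parameters.** For a distribution $\mu$ on the state-action pairs at layer $h$ and $\varepsilon\in[0,1]$, let
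$$
\Psi^M_{h,\varepsilon}(\mu)=\sup_\pi\mathbb E^\pi\left[\frac{d_h^\pi(x_h,a_h)}{\mu(x_h,a_h)+\varepsilon\, d_h^\pi(x_h,a_h)}\right],
\qquad
\mathsf{Cov}^M_\varepsilon=\max_h\inf_p\Psi^M_{h,\varepsilon}(d_h^p).
$$
These are the $L_1$-Coverage objective and the $L_1$-Coverability of Amortila et al. (2024). Every $\mu$ has $\Psi^M_{h,\varepsilon}(\mu)\le1/\varepsilon$.

For $1\le q<\infty$, put $r=q+1$ and define
$$
C^M_{q;h}(\mu)=\sup_\pi\left(\mathbb E^\pi\left[\left(\frac{d_h^\pi(x_h,a_h)}{\mu(x_h,a_h)}\right)^{q}\right]\right)^{1/q}
=\sup_\pi\left\|\frac{d_h^\pi}{\mu}\right\|_{L_r(\mu)}^{r/q}.
$$
For $q=\infty$, use the largest ratio. Set
$$
C_q^M=\max_h\inf_\mu C^M_{q;h}(\mu),
\qquad
U_q^M=\max_h C^M_{q;h}(d_h^{\pi_{\rm unif}}),
$$
where $\pi_{\rm unif}$ plays uniformly random actions. We call $C_q^M$ the $L_q$-Coverability. Directly from the definitions,
$$
C_1^M\le C_q^M\le U_q^M
\qquad\text{and}\qquad
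C_1^M\le\mathsf{Cov}_0^M\le U_q^M .
$$
Thus an upper bound on $U_q$, or a lower bound on $C_1$, applies whether or not the covering distribution must be realized by policies. For $\varepsilon>0$, Amortila et al. (2024, Propositions 3.2 and 7.1) prove
$$
\mathsf{Cov}^M_\varepsilon\le C_\infty^M
\qquad\text{and}\qquad
\mathsf{Cov}^M_\varepsilon\le1+2\sqrt{C_1^M/\varepsilon}. \tag{1}
$$

**Definition 2.1 (Product MDP).** For MDPs $M,M'$ with the same horizon, $M\otimes M'$ has states $(x,x')$, actions $(a,a')$, independent initial states, and transition law $P_h(\cdot\mid x,a)\otimes P'_h(\cdot\mid x',a')$.

Our lower bounds on coverability all use the following observation.

**Lemma 2.1 (Disjoint targets).** Let $S_1,\dots,S_N$ be disjoint sets of state-action pairs at layer $h$. Suppose policies $\pi_1,\dots,\pi_N$ satisfy $\frac1N\sum_\theta d_h^{\pi_\theta}(S_\theta)\ge v$. Then
$$
C_1^M\ge v^2N
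\qquad\text{and}\qquad
\mathsf{Cov}^M_\varepsilon\ge\frac{v^2N}{1+\varepsilon N}\quad\text{for all }\varepsilon\in[0,1].
$$

**Additional notation.** Unless a measure is specified, norms of functions on a finite set use the uniform probability measure. A random vector $\xi\in\mathbb F_2^m$ is *$\lambda$-biased* if $|\mathbb E(-1)^{\langle v,\xi\rangle}|\le\lambda$ for all $v\ne0$. Adding a fixed vector or deleting coordinates preserves this property.

## 3 $L_q$-Coverability Does Not Compose

### 3.1 Main Result

**Theorem 3.1 (Exponential blow-up).** There is an absolute constant $c$ with the following property. For all integers $q,g,R\ge1$, there are MDPs $M_1,M_2$ with horizon $H=2R+1$ such that:

1. $U_q^{M_1},U_q^{M_2}\le(R\,2^{qg})^{cq^2}$.
2. The final states of $M_1\otimes M_2$ are partitioned into $N=2^{gR}$ sets $S_\theta$, each of which some deterministic policy reaches with probability one.

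Consequently, $C_1^{M_1\otimes M_2}\ge N$ and $\mathsf{Cov}_\varepsilon^{M_1\otimes M_2}\ge N/(1+\varepsilon N)$ for all $\varepsilon\in[0,1]$.

Three choices of parameters are worth noting.

- *No useful policy cover exists.* Fix $q$ and take $g=1$. Random actions cover each component with value $\mathrm{poly}(H)$. At the last layer of the product, every ensemble has $L_1$-Coverage at least $1/(2\varepsilon)$ whenever $\varepsilon\ge2^{-R}$. This is within a factor of two of the trivial upper bound.
- *The growth rate is optimal.* Taking $2^g\ge R$ gives components with coverability at most $C=2^{2cq^3g}$ and a product with coverability $C^{\Omega(H/q^3)}$. Conversely, an MDP with $C_1^M\le C$ has at most $C$ actions, by Lemma 2.1 applied to the events $\{a_1=a\}$. Random actions therefore cover any product of two such MDPs with ratio at most $C^{2H}$.
- *Growing moments do not suffice.* For $g=1$ and $q=o(H^{1/3})$, the components have coverability $2^{o(H)}$, while the product has coverability $2^{\Omega(H)}$.

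The component coverability can also be made constant.

**Corollary 3.1 (Two copies of a two-action MDP).** For every integer $q\ge1$ there is $c_q>0$ such that, for infinitely many $H$, some MDP $M$ with two actions and horizon $H$ satisfies
$$
U_q^M\le3
\qquad\text{and}\qquad
\mathsf{Cov}_\varepsilon^{M\otimes M}\ge H^{-1/c_q}\min\{2^{c_qH},1/\varepsilon\}\quad\text{for all }\varepsilon\in[0,1].
$$

**Application to downstream policy optimization.** The blow-up is a statistical obstruction that does not depend on the choice of objective.

**Corollary 3.2 (Sample complexity).** Equip the product in Theorem 3.1 with the terminal reward $\mathbb I\{x_H\in S_\theta\}$, where $\theta$ is unknown. Consider any adaptive algorithm that knows the dynamics and observes states and rewards for $T$ episodes. Suppose that for every $\theta$, with probability at least $1/2$, it returns a policy of value greater than $1/2$. Then $T\ge N/2-1$.

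The optimal value here is $1$, and for $g=1$ the reward class has log-cardinality $O(H)$. In either component alone, any finite reward class $\mathcal R$ can be learned to accuracy $\epsilon$ with $\mathrm{poly}(H,\log|\mathcal R|,1/\epsilon)$ episodes: run $\pi_{\rm unif}$, fit the reward by least squares, and change measure by Cauchy–Schwarz. Hence no exploration objective can support downstream learning at a cost polynomial in the $L_q$-Coverabilities of the components.

### 3.2 The Construction

The state of each component consists of a *record* $s$ of past random seeds and a *register* $z$. Both start empty. After $t$ rounds, $z\in\mathbb F_2^{gt}$.

Let $n=gR$. We use finite $\mathbb F_2$-vector spaces $\mathcal Y,\mathcal B$ and a table $F:\mathcal Y\times\mathcal B\to\mathbb F_2^n$ with two properties:

- **(F1)** For every $b$, the vector $F(y,b)$ is $\sigma$-biased when $y$ is uniform.
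- **(F2)** For every $y\ne y'$, the vector $F(y,b)+F(y',b)$ is $\lambda$-biased when $b$ is uniform.

Lemma B.1 constructs $F$, and Appendix C.1 sets the parameters. When $F(y,b)$ is added to a register, we keep only as many initial coordinates as the register has.

The action set is $\mathcal A=\mathcal B\times\mathcal Y\times\mathbb F_2^g$, and unused parts of an action are ignored. Component $M_1$ is the *leader* in odd rounds and the *follower* in even rounds, while $M_2$ takes the opposite roles. Round $t$ occupies two layers.

| | Leader | Follower |
|---|---|---|
| State at layer $2t-1$ | $(s,z,b)$, with fresh uniform $b$ | $(s,z)$ |
| Action at layer $2t-1$ | ignored | chooses $b$ |
| State at layer $2t$ | $(s,z,b)$ | $(s,z,b,y)$, with fresh uniform $y$ |
| Action at layer $2t$ | chooses $y$ and $u\in\mathbb F_2^g$ | chooses $u\in\mathbb F_2^g$ |
| New record | $(s,b)$ | $(s,G)$ |
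| New register | $(z+F(y,b),\,u)$ | $(z+F(y,b)+Gb,\,u)$ |

Here $G:\mathcal B\to\mathbb F_2^{g(t-1)}$ is a uniformly random linear map, drawn at the end of the round. Neither component records $y$, and the follower does not record $b$. The state at layer $2R+1$ is $(s,z)$. Each column describes a separate MDP with its own variables, so only a policy can make them agree.

**Overview of proof.** Appending $u$ lets a policy concentrate the register by a factor of $2^g$ per round. The other choices give it little more. The leader's choice of $y$ selects among shifts whose differences are scrambled by the fresh seed $b$, so it rarely merges two heavily weighted registers. The mask $G$ has the same effect on the follower's choice of $b$. Meanwhile, the follower's forgotten noise $y$ spreads out the register enough to undo the concentration from two rounds.

In the product, the agent copies $b$ from leader to follower and $y$ from follower to leader. The two shifts $F(y,b)$ then cancel in the sum of the registers. The mask $Gb$ remains, but it can be computed from the joint state, because one component records $b$ and the other records $G$. The joint state therefore retains $g$ chosen bits from every round.

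## 4 When Does Coverability Compose?

The construction uses feedback in both directions, and this is necessary. Call a policy for $M\otimes M'$ *one-way* if it draws $a_h$ as a function of $x_h$ alone, and then draws $a'_h$ as a function of $(x_h,a_h,x'_h)$.

**Proposition 4.1 (One-way policies).** Let $1\le q<\infty$. If the supremum on the left is restricted to one-way policies, then for all $h,\mu,\nu$,
$$
C^{M\otimes M'}_{q;h}(\mu\otimes\nu)\le C^M_{q;h}(\mu)\cdot C^{M'}_{q;h}(\nu).
$$

In particular, adjoining an uncontrolled noise process does not increase $L_q$-Coverability. For unrestricted policies, it suffices to have worst-case coverability in one component.

**Theorem 4.1 (Mixed composition law).** For all MDPs $M,M'$ with the same horizon and all $q\in[1,\infty]$,
$$
C_q^{M\otimes M'}\le\left(C_\infty^M\right)^{1+1/q}\cdot C_q^{M'}.
$$

For $q=\infty$, this is the product rule mentioned in the introduction. For $q=1$, combining it with (1) gives
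$$
\mathsf{Cov}_\varepsilon^{M\otimes M'}\le1+2\,C_\infty^M\sqrt{\mathsf{Cov}_0^{M'}/\varepsilon}.
$$
The extra exponent $1/q$ cannot be reduced.

**Theorem 4.2 (The exponent is optimal).** Fix integers $q\ge1$ and $R\ge2$. For every sufficiently large integer $D$, there are MDPs $M,M'$ with horizon $4R-1$ such that
$$
C_\infty^M\le D^{\frac{q}{q+1}R+6(q+1)},
\qquad
C_q^{M'}\le D^{12(q+1)},
\qquad
C_1^{M\otimes M'}\ge\tfrac14D^{R-1}.
$$
Consequently, no bound of the form $C_q^{M\otimes M'}\le(C_\infty^M)^\alpha\cdot\mathrm{poly}(C_q^{M'},H)$ holds with $\alpha<1+1/q$.

## 5 Discussion and Open Problems

Among the $L_q$-Coverability parameters, only $q=\infty$ is polynomially stable under products. The average-case guarantees of Amortila et al. (2024) thus require an assumption on the whole system, which cannot be verified one component at a time. Two questions remain open.

- The targets in Theorem 3.1 are reached with probability one, but its components have coverability $\mathrm{poly}(H)$. Corollary 3.1 has constant coverability, but its targets are reached with probability $1/\mathrm{poly}(H)$. Can one example have both constant coverability and probability-one targets?
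- Is there a natural condition, weaker than $L_\infty$-Coverability, that is stable under products and still supports an exploration objective?

## A Additional Related Work

**Coverability.** Xie et al. (2023) show that rich observations and exogenous noise do not increase $L_\infty$-Coverability. Our results concern a second component that is itself controllable. Liu et al. (2023) introduce moment versions of coverability; their index $p$ is our $q+1$, with a different normalization. Amortila et al. (2024, Section 7.3) show that $L_\infty$-coverage need not be attainable by a mixture of policies, which is an argument for the $L_1$ objective. Our results show an advantage of $L_\infty$-Coverability as a structural assumption.

**Factored MDPs.** Guarantees for factored MDPs exploit the fact that transition errors add across factors (Osband and Van Roy, 2014; Uehara and Sun, 2022). They take the reward to be factored or known. Corollary 3.2 is consistent with them, since its unknown reward couples the components.

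**Random selection.** One can view an MDP as the honest party in a two-party protocol, and a policy as its cheating partner. Goldreich et al. (1998) give a protocol for agreeing on a random string in which a cheater hits a set of density $\delta$ with probability roughly $\sqrt\delta$ at most. See also Gradwohl et al. (2006), Buhrman et al. (2007), and Sanghvi and Vadhan (2008). This literature also shows that the two parties' worst-case multiplicative biases have product at least the size of the universe. That fact is the special case of Theorem 4.1 with $q=\infty$ and identical outputs, and our proof extends the underlying induction.

These protocols motivated our constructions, but they do not yield Theorem 3.1 for three reasons.

- They control only the final output, whereas coverability constrains every layer.
- They produce a single correlated joint law, which one additional policy would cover.
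- Exact agreement on a uniform element of an $N$-element set lets some cheater hit any given element with probability at least $N^{-1/2}$. This forces $L_q$-Coverability $N^{\Omega(1)}$ for every fixed $q>1$. Our masks avoid this barrier because the two registers need not agree.

**Pseudorandomness.** Small-bias spaces are due to Naor and Naor (1993), and Lemma B.1 adapts the powering construction of Alon et al. (1992). Lemma B.2 combines two familiar ideas: the collision argument behind the leftover hash lemma (Impagliazzo et al., 1989), and smoothing by a small-bias shift (e.g., Dodis and Smith, 2005).

## B Technical Tools

### B.1 Disjoint Targets

**Proof of Lemma 2.1.** For any $\mu$, Cauchy–Schwarz gives
$$
d_h^{\pi_\theta}(S_\theta)^2\le\Psi^M_{h,\varepsilon}(\mu)\cdot\big(\mu(S_\theta)+\varepsilon\big).
$$
Average over $\theta$. By Jensen's inequality and disjointness, $v^2\le\Psi^M_{h,\varepsilon}(\mu)(1/N+\varepsilon)$. Both claims follow, since $\Psi^M_{h,0}(\mu)=C^M_{1;h}(\mu)$. ∎

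### B.2 The Shift Table

**Lemma B.1.** For positive integers $n,\ell,\ell'$ with $\ell'\ge2\ell$, there is a table $F:\mathcal Y\times\mathcal B\to\mathbb F_2^n$ with $|\mathcal Y|=2^{2\ell}$ and $|\mathcal B|=2^{2\ell'}$ that satisfies (F1) with $\sigma=n2^{-\ell}$ and (F2) with $\lambda=n2^{-\ell'}$.

**Proof.** Let $\mathcal Y=(\mathbb F_{2^\ell})^2$ and $\mathcal B=(\mathbb F_{2^{\ell'}})^2$. Write $\mathrm{Tr}$ and $\mathrm{Tr}'$ for the traces of the two fields to $\mathbb F_2$, and fix an $\mathbb F_2$-linear injection $\iota:\mathcal Y\to\mathbb F_{2^{\ell'}}$. For $y=(\alpha,\beta)$ and $b=(\gamma,\delta)$, set
$$
F(y,b)_i=\mathrm{Tr}(\alpha^i\beta)+\mathrm{Tr}'(\gamma^i\delta\,\iota(y)),\qquad i=1,\dots,n.
$$
For $v\ne0$, the polynomial $P(X)=\sum_{i=1}^nv_iX^i$ is nonconstant with degree at most $n$, and
$$
\langle v,F(y,b)\rangle=\mathrm{Tr}(P(\alpha)\beta)+\mathrm{Tr}'(P(\gamma)\delta\,\iota(y)).
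$$

For fixed $b$, the second term is $\mathbb F_2$-linear in $y$, so it equals $\mathrm{Tr}(c_1\alpha+c_2\beta)$ for some $c_1,c_2\in\mathbb F_{2^\ell}$. The average of $(-1)^{\langle v,F(y,b)\rangle}$ over $\beta$ then vanishes unless $P(\alpha)=c_2$. This equation has at most $n$ solutions, which proves (F1).

For fixed $y\ne y'$, the bit $\langle v,F(y,b)+F(y',b)\rangle$ is a constant plus $\mathrm{Tr}'(P(\gamma)\delta\,\iota(y+y'))$. It is unbiased over $\delta$ unless $P(\gamma)=0$, which proves (F2). ∎

### B.3 Choosing among Random Shifts

In the next lemma, $\omega$ is a recorded seed and $\zeta$ is forgotten noise.

**Lemma B.2.** Let $r\ge2$ and $K\ge1$. Let $z\in\mathbb F_2^m$ have density $f$ relative to the uniform measure, and let $\omega$ be a finite-valued random variable independent of $z$. An index $i\in\{1,\dots,k\}$ is chosen as a randomized function of $(z,\omega)$. Then an independent finite-valued $\zeta$ is drawn, and we set $z'=z+\xi_i(\omega,\zeta)$. Assume that:

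- (a) for all $i$ and all values of $\omega$, the vector $\xi_i(\omega,\zeta)$ is $\sigma$-biased over $\zeta$;
- (b) for all $i\ne j$ and all values $\zeta,\zeta'$, the vector $\xi_i(\omega,\zeta)+\xi_j(\omega,\zeta')$ is $\lambda$-biased over $\omega$.

Then the conditional density $f'_\omega$ of $z'$ given $\omega$ satisfies
$$
\big(\mathbb E_\omega\|f'_\omega\|_r^r\big)^{1/r}\le kK+\Big[(K^{-1}+\sigma^2)^{1/r}+k^2(K^{-1}+\lambda)^{1/r}\Big]\|f\|_r .
$$

**Proof.** In this proof, $\mathbb E_z$ denotes the uniform average. Suppose $\psi\ge0$ is supported on a set of measure at most $1/K$. Then $(\mathbb E_z\psi)^2\le\|\psi\|_2^2/K$. For any $\beta$-biased $\xi$, Parseval's identity therefore gives
$$
\mathbb E_z\big(\mathbb E_\xi\,\psi(z+\xi)\big)^2\le(K^{-1}+\beta^2)\|\psi\|_2^2,
\qquad
\mathbb E_{z,\xi}\,\psi(z)\psi(z+\xi)\le(K^{-1}+\beta)\|\psi\|_2^2. \tag{2}
$$

Let $w_{i,\omega}(z)$ be the probability of choosing $i$, and let $f_>=f\cdot\mathbb I\{f>K\}$. Since $\mathbb E_zf=1$, the support of $f_>$ has measure at most $1/K$. Define
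$$
a_i(z,\omega)=\mathbb E_\zeta\big[(f_>w_{i,\omega})(z+\xi_i(\omega,\zeta))\big].
$$
The remainder $f-f_>$ contributes at most $K$ to $f'_\omega$ for each index. Hence, pointwise,
$$
f'_\omega\le kK+\sum_ia_i\le kK+\Big(\sum_ia_i^r\Big)^{1/r}+\sum_{i\ne j}\sqrt{a_ia_j}. \tag{3}
$$
For the last step, bound the largest $a_i$ by the middle term, and bound each other $a_i$ by its geometric mean with the largest.

Put $\phi=f_>^{r/2}$ and $\phi_{i,\omega}=w_{i,\omega}^{r/2}\phi\le\phi$. Since $r\ge2$, Jensen's inequality gives
$$
a_i(z,\omega)^{r/2}\le\mathbb E_\zeta\,\phi_{i,\omega}(z+\xi_i(\omega,\zeta)).
$$
By (a), the first inequality in (2), and $\sum_iw_{i,\omega}^r\le1$, we have for every $\omega$ that
$$
\sum_i\mathbb E_z\,a_i^r\le(K^{-1}+\sigma^2)\sum_i\|\phi_{i,\omega}\|_2^2\le(K^{-1}+\sigma^2)\|f\|_r^r .
$$
For $i\ne j$, let $\zeta'$ be an independent copy of $\zeta$. The function $\phi$ does not depend on $\omega$, so (b) and the second inequality in (2) give
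$$
\mathbb E_{z,\omega}(a_ia_j)^{r/2}
\le\mathbb E_{\zeta,\zeta'}\mathbb E_{z,\omega}\,\phi(z+\xi_i(\omega,\zeta))\,\phi(z+\xi_j(\omega,\zeta'))
\le(K^{-1}+\lambda)\|f\|_r^r .
$$
Applying Minkowski's inequality to (3) completes the proof. ∎

## C Proofs from Section 3

### C.1 Proof of Theorem 3.1

**Parameters.** Let $r=q+1$, $J=2^g$, and $\eta=1/(12J^2)$. Apply Lemma B.1 with
$$
\ell=\lceil\log_2(n/\eta^r)\rceil,\qquad \ell'=(4r+2)\ell .
$$
Write $Y=|\mathcal Y|=2^{2\ell}$ and $B=|\mathcal B|=Y^{4r+2}$, and set $K=(B^2/\eta)^r$. These choices give
$$
\sigma^2\le\tfrac12\eta^r,\qquad
\lambda\le\tfrac12Y^{-2r},\qquad
K^{-1}\le\tfrac12\min\{\eta^r,Y^{-2r}\}. \tag{4}
$$
Since $n\le JR$, we have $Y\le(R2^{qg})^{O(1)}$. Thus $J$, $B$, $K$, and $|\mathcal A|$ are all at most $(R2^{qg})^{O(q^2)}$.

**Each component is covered.** Fix a component and a policy. The record is uniform under every policy, because it consists of fresh seeds. Let $\rho_t(s,z)$ be the density of the record and register after round $t$, relative to the uniform measure. Then $\rho_t(s,\cdot)$ is the conditional density of the register given $s$. Put $m_t=\|\rho_t\|_r$, so that $m_0=1$.

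Condition on the record before round $t$, and apply Lemma B.2 to the shift in that round.

*Leader round.* The index is $y$, the recorded seed is $b$, and there is no forgotten noise. Condition (a) holds trivially with bias $1$, and condition (b) is (F2). By (4), the bracket in Lemma B.2 is at most
$$
2^{1/r}+Y^2(K^{-1}+\lambda)^{1/r}\le3 .
$$

*Follower round.* The index is $b$, the recorded seed is $G$, the forgotten noise is $y$, and the shift is $F(y,b)+Gb$. Condition (a) follows from (F1). Condition (b) holds with bias $0$, because $G(b+b')$ is uniform when $b\ne b'$. By (4), the bracket is at most
$$
(K^{-1}+\sigma^2)^{1/r}+B^2K^{-1/r}\le2\eta .
$$

However $u$ is chosen, appending it multiplies the density by at most $J$ pointwise. Let $W=JBK$. Minkowski's inequality over the old record gives
$$
m_t\le3J\,m_{t-1}+W\quad\text{(leader)},
\qquad
m_t\le\frac{m_{t-1}}{6J}+W\quad\text{(follower)}.
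$$
Since the roles alternate, $m_{t+2}\le m_t/2+4JW$. Both $m_0$ and $m_1$ are at most $8JW$, so $m_t\le8JW$ for every $t$.

Under $\pi_{\rm unif}$, the register is uniform given the record. This follows by induction, since each shift is independent of the register and $u$ is uniform. The variables $b,y$ and the action are also uniform and independent. Hence $d_h^{\pi_{\rm unif}}$ is uniform on the state-action pairs of layer $h$.

Under an arbitrary policy, the state-action density at either layer of round $t$ is at most $|\mathcal A|^2\rho_{t-1}(s,z)$, since at most two actions have been chosen in that round. At the final layer it is at most $|\mathcal A|\rho_R(s,z)$. Therefore
$$
U_q^{M_i}\le\big(8JW|\mathcal A|^2\big)^{r/q}\le(R2^{qg})^{O(q^2)},
$$
where we used $r/q\le2$.

**The product has $N$ disjoint targets.** A final joint state contains the registers $z^1,z^2$. For each $t$, it also contains the leader's seed $b_t$ and the follower's mask $G_t$. Pad each $G_tb_t$ with trailing zeros to length $n$. For $\theta=(\theta_1,\dots,\theta_R)\in(\mathbb F_2^g)^R$, define
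$$
S_\theta=\Big\{z^1+z^2+\sum_{t=1}^RG_tb_t=\theta\Big\}.
$$
These sets partition the final states. Let $\pi_\theta$ act as follows in round $t$.

- At layer $2t-1$, the follower chooses the value $b$ shown in the leader's state.
- At layer $2t$, the leader chooses the value $y$ shown in the follower's state.
- Component $M_1$ appends $u=\theta_t$, and component $M_2$ appends $u=0$.

This is a deterministic Markov policy. In round $t$, the two copies of $F(y,b)$ cancel, so $z^1+z^2$ is shifted by $G_tb_t$ and then extended by $\theta_t$. By induction, the final state lies in $S_\theta$ with probability one. Lemma 2.1 with $v=1$ gives the stated consequences. ∎

### C.2 Proofs of the Corollaries

**Proof of Corollary 3.1.** Apply Theorem 3.1 with $R=2^g$, and let $C=R^{O_q(1)}$ be its bound on $U_q$. Each action is a string of $k=O_q(g)$ bits. Replace each layer by $k$ layers that read these bits one at a time and store the current prefix in the state.

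A policy in the new MDP induces a randomized Markov policy in the old one, and the uniform policy induces the uniform policy. Each new state-action pair is a function of an old one. By conditional Jensen's inequality, $U_q$ therefore remains at most $C$. The new horizon is $H=k(2R+1)$, so $C\le H^{O_q(1)}$ and $N=2^{gR}\ge2^{\Omega_q(H)}$.

Put $\tau=C^{-q}/2$. Let $M$ start in the modified $M_1$ with probability $\tau$, in a disjoint copy of the modified $M_2$ with probability $\tau$, and in an absorbing state otherwise. At the absorbing state, the density ratio to $\pi_{\rm unif}$ is at most $2$. Thus
$$
(U_q^M)^q\le2^q+2\tau C^q=2^q+1\le3^q .
$$
With probability $\tau^2$, the product $M\otimes M$ starts with its first component in $M_1$ and its second in $M_2$. Lemma 2.1 with $v=\tau^2$ gives
$$
\mathsf{Cov}_\varepsilon^{M\otimes M}\ge\tfrac12\tau^4\min\{N,1/\varepsilon\}.
$$
The claim follows for a sufficiently small $c_q$. ∎

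**Proof of Corollary 3.2.** Run the algorithm with reward identically zero. Using the same randomness, couple this run with the run for each $\theta$. The zero-reward run visits at most $T$ of the sets $S_\theta$, and its output reaches at most one of them with probability greater than $1/2$. For every other $\theta$, the coupled run is identical and fails. The success probability averaged over $\theta$ is therefore at most $(T+1)/N$. ∎

## D Proofs from Section 4

### D.1 Composition Bounds

Fix a layer $h$. Write $e$ and $e'$ for state-action pairs of $M$ and $M'$, and $d(e,e')$ for the occupancy measure of a policy in the product. We may assume the coverage coefficients on the right-hand sides are finite, and restrict sums to the supports of $\mu$ and $\nu$. Put $C'=C^{M'}_{q;h}(\nu)$. For finite $q$ and $r=q+1$,
$$
\sum_{e,e'}\frac{d(e,e')^r}{\mu(e)^q\nu(e')^q}
=\sum_e\frac{1}{\mu(e)^q}\left\|\frac{d(e,\cdot)}{\nu}\right\|_{L_r(\nu)}^r. \tag{5}
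$$

**Proof of Proposition 4.1.** Under a one-way policy, the trajectory of $M$ is generated without reference to $M'$. Conditionally on that trajectory, $M'$ follows a Markov policy. The law of $e'$ given $e$ is thus a mixture of occupancy measures of $M'$. Convexity gives
$$
\|d(e,\cdot)/\nu\|_{L_r(\nu)}\le d(e)\,(C')^{q/r}.
$$
The marginal $d(e)$ is an occupancy measure of $M$, so (5) is at most $\big(C^M_{q;h}(\mu)\,C'\big)^q$. ∎

**Proof of Theorem 4.1.** We first show that for nonnegative functions $f,f'$,
$$
\sup_\pi\mathbb E^{M\otimes M',\pi}[f(e)f'(e')]
=\sup_\pi\mathbb E^{M,\pi}[f(e)]\cdot\sup_\pi\mathbb E^{M',\pi}[f'(e')]. \tag{6}
$$
The optimal $Q$-function for the reward $ff'$ factorizes at layer $h$. Maximizing over an action pair preserves factorization, because both factors are nonnegative. Taking an expectation over the next state preserves it, because transitions are independent. Backward induction and independence of the initial states prove (6).

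Put $C=C^M_{\infty;h}(\mu)$, and let $f$ be the indicator of a single pair $e$. For finite $q$, equation (6) and Hölder's inequality give
$$
\sum_{e'}d(e,e')f'(e')\le C\mu(e)\cdot(C')^{q/r}\|f'\|_{L_{r/q}(\nu)}\qquad\text{for all }f'\ge0 .
$$
By duality, $\|d(e,\cdot)/\nu\|_{L_r(\nu)}\le C\mu(e)(C')^{q/r}$. Hence (5) is at most $C^r(C')^q$. Take $q$th roots and optimize over $\mu$ and $\nu$.

For $q=\infty$, taking both functions in (6) to be indicators gives $d(e,e')\le CC'\mu(e)\nu(e')$. ∎

### D.2 Proof of Theorem 4.2

Let $r=q+1$ and $\Delta=D^r$, and write $[k]=\{1,\dots,k\}$. Take disjoint sets $Z_0,\dots,Z_{2R-1}$ with
$$
|Z_t|=D^t\quad(t\le R),\qquad |Z_t|=D^{R+q(t-R)}\quad(t>R),
$$
and put $g_t=|Z_t|/|Z_{t-1}|$. Choose independent uniformly random maps
$$
\Gamma_t:Z_{t-1}\times[D]\times[D^q]\to Z_t .
$$
These define a layered multigraph in which each non-final vertex has $\Delta$ outgoing edges, labeled by pairs $(i,j)$.

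**Properties of the graph.** With probability $1-o(1)$ as $D\to\infty$, the following hold.

- **(G1)** For every $t\ge1$, each vertex of $Z_t$ has at most $2\Delta/g_t$ incoming edges.
- **(G2)** For every $t\ge1$ and $1\le k\le|Z_t|/\Delta^2$, any $k$ vertices of $Z_{t-1}\cup Z_t$ span fewer than $3k$ edges.
- **(G3)** For a walk $z_0,\dots,z_{2R-1}$ with uniform labels, with probability at least $1/2$ there is exactly one labeled path from $z_R$ to $z_{2R-1}$.

For (G1), each in-degree is binomial with mean $\Delta/g_t\ge D$. Apply a Chernoff bound and a union bound over the $\mathrm{poly}(D)$ vertices.

For (G2), a set of $k$ vertices has at most $\Delta k$ outgoing edges into $Z_t$. Each lands in the set independently with probability at most $k/|Z_t|$. The failure probability for size $k$ is thus at most
$$
\Big(\frac{2\mathrm e|Z_t|}{k}\Big)^{k}\Big(\frac{\mathrm e\Delta}{3}\Big)^{3k}\Big(\frac{k}{|Z_t|}\Big)^{3k}
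\le\Big(\frac{5\Delta^3k^2}{|Z_t|^2}\Big)^k
\le\Big(\frac5\Delta\Big)^k,
$$
which sums to $o(1)$.

For (G3), suppose there is a second path, and let $R+k$ be the last round in which it uses a different edge from the walk. These two edges have the same head. Given the earlier maps, at most $\Delta^k$ edges of that round are reachable from $z_R$. Each one other than the walk's own shares its head with probability $1/|Z_{R+k}|$. Over the graph and the walk, the failure probability is therefore at most
$$
\sum_{k=1}^{R-1}\frac{\Delta^k}{|Z_{R+k}|}=\sum_{k=1}^{R-1}D^{k-R}\le\frac2D .
$$
Markov's inequality gives (G3). Fix a graph with all three properties.

**The MDPs.** Both MDPs walk on this graph from the single vertex of $Z_0$, with action set $[D]\times[D^q]$. Each round has two layers, timed as in Section 3.2.

- In $M$, the label $i$ is uniform and is shown in the state at both layers. The action at the second layer chooses $j$.
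- In $M'$, the action at the first layer chooses $i$. The label $j$ is uniform, and both labels are shown in the state at the second layer.

At the end of round $t$, the vertex $z$ becomes $\Gamma_t(z,i,j)$ and the labels are discarded. The MDP $M$ stays at its current vertex after round $R$, while $M'$ plays all $2R-1$ rounds.

**A bound on optimal values.** Set $(L,p)=(D,r)$ for $M$, and $(L,p)=(D^q,r/q)$ for $M'$. In both cases $L^p=\Delta$. In every round that the MDP plays, $g_t\le L$, and a policy uses any given outgoing edge with probability at most $1/L$. We claim that for all $V:Z_t\to\mathbb R_+$,
$$
\sup_\pi\mathbb E^\pi[V(z_t)]\le3\Delta^3\,13^t\,\|V\|_p . \tag{7}
$$

Let $\mathcal TV(z)$ be the optimal expected value of $V$ after round $t$, starting from $z\in Z_{t-1}$. Suppose first that $V$ is supported on at most $|Z_t|/(3\Delta^3)$ vertices. By (G1), the support and its in-neighbors together have at most $|Z_t|/\Delta^2$ vertices. By (G2), every nonempty subset of these induces a subgraph with a vertex of degree less than $6$. Deleting such vertices one at a time assigns each edge into the support to one of its endpoints, with at most $6$ edges assigned to any vertex.

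Among these edges, let $E_1(z)$ contain those leaving $z$ that are assigned to $z$, and let $E_2(z)$ contain those leaving $z$ that are assigned to their heads. Write $V(e)$ for the value at the head of an edge $e$. Using Jensen's inequality on $E_2(z)$,
$$
\mathcal TV(z)\le\frac1L\sum_{e\in E_1(z)}V(e)+\Big(\frac1L\sum_{e\in E_2(z)}V(e)^p\Big)^{1/p}.
$$
Since $|E_1(z)|\le6$, property (G1) bounds the mean $p$th power of the first term by
$$
\frac{6^{p-1}}{L^p}\cdot\frac{2\Delta}{g_t}\cdot g_t\|V\|_p^p\le6^p\|V\|_p^p .
$$
Each head is assigned at most $6$ edges, so the mean $p$th power of the second term is at most $(6g_t/L)\|V\|_p^p\le6^p\|V\|_p^p$. Hence $\|\mathcal TV\|_p\le12\|V\|_p$.

For general $V$, write
$$
V\le3\Delta^3\|V\|_p+V',\qquad V'=V\cdot\mathbb I\{V>3\Delta^3\|V\|_p\}.
$$
By Markov's inequality, $V'$ has the small support required above. The best constants $\kappa_t$ in (7) therefore satisfy $\kappa_0=1$ and $\kappa_t\le3\Delta^3+12\kappa_{t-1}$, which proves (7). For large $D$, the constant in (7) is at most $\Delta^4$ for every $t$.

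**Coverability of the components.** We use the uniform reference measure at every layer. Including the labels and the action multiplies a density by at most $\Delta^2$.

For $M$, applying (7) to indicators shows that each vertex of $Z_t$ has probability at most $\Delta^4|Z_t|^{-1/r}$. Hence
$$
C_\infty^M\le\Delta^6|Z_R|^{q/r}=D^{qR/r+6r}.
$$
For $M'$, duality and (7) bound the $L_r$ norm of the density of $z_t$ by $\Delta^4$. Hence $C_q^{M'}\le(\Delta^6)^{r/q}\le D^{12r}$.

**Coverability of the product.** For $\theta\in[D]^{R-1}$, let $\pi_\theta$ copy each random label to the other component during the first $R$ rounds, so that both reach the same vertex $z_R$. In the remaining rounds, it plays the entries of $\theta$ as the $i$-labels of $M'$.

Let $S_\theta$ consist of the pairs in $Z_R\times Z_{2R-1}$ that are joined by exactly one labeled path, whose $i$-labels are $\theta$. These sets are disjoint. When $\theta$ is uniform, all labels of the walk in $M'$ are independent and uniform. Thus (G3) lets us apply Lemma 2.1 with $v=1/2$, which gives $C_1^{M\otimes M'}\ge D^{R-1}/4$.

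Finally, suppose $\alpha<r/q$. On these examples, any bound $(C_\infty^M)^\alpha\cdot\mathrm{poly}(C_q^{M'},H)$ is at most $D^{\alpha qR/r+O(1)}$ for large $D$, where the $O(1)$ term does not depend on $R$. Taking $R$ large and then $D$ large makes this smaller than $D^{R-1}/4\le C_q^{M\otimes M'}$. ∎
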